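# A Monotonicity Proof of Convergence for Fixed-Target DQN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed-target Deep Q-Networks (DQNs) fit each Bellman backup by partially minimizing a regression loss. Liu et al. determined how much relative progress suffices for the outer iteration to contract in $\ell_\infty$, with explicit thresholds and radii for the MSE, soft-Huber and soft-$\ell_\infty$ losses. Their proof compares each loss with the sup norm and then analyzes each resulting iteration separately. We give one short proof for all three, with the same constants and no auxiliary lemma. Each loss is monotone in the absolute residuals, so the new residual can be replaced by a single spike and the other residuals by constant vectors. What remains is one inequality in one real unknown. That inequality also yields the bias-free and restricted-coverage versions of the theorem, and a two-state example attains it.

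## 1 Introduction

DQN [6] freezes a target network, takes finitely many regression steps toward its Bellman backup, and repeats. The backup contracts in the sup norm, but the regression sees only an average over replay data. Liu et al. [5, Theorem 3.3] showed that contraction survives, up to an explicit radius, when each inner loop multiplies its excess loss by a small enough factor $\alpha$.

Their proof first establishes three two-sided comparisons between a loss and the sup norm [5, Lemmas C.1–C.3]. For each loss in turn, it then bounds the best attainable value, passes the comparison through the descent condition, and solves a recursion. Two variants of the theorem use four further lemmas.

We compare the residual vectors themselves, before choosing a loss. In absolute value, a vector of sup norm $u$ lies above a spike of height $u$ and below the constant vector $u$. Every monotone loss preserves this order, so the descent condition becomes a statement about one spike and two constants. On such vectors the formulas for the losses collapse to functions of one variable.

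The paper contains three things: (i) a proof of the full theorem that uses the descent condition once, bounds the optimal loss once, and solves one recursion; (ii) derivations of both variants from the same inequality; and (iii) an example showing that the reduction gives nothing away over one outer step. The proof in (i) is Appendix A, and it does not depend on (ii) or (iii).

## 2 Background

### 2.1 Notation and Definitions

Vectors are indexed by state-action pairs $z=(s,a)$. Absolute values and inequalities between vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $e_z$ for the indicator of $z$, and we call a multiple of $e_z$ a *spike*. A loss $\mathcal L$ is *monotone* if
$$|x|\le |y|\quad\Longrightarrow\quad \mathcal L(x)\le \mathcal L(y).$$

### 2.2 Reinforcement Learning

Fix a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$. Its Bellman optimality operator is
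$$(TQ)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}\max_{a'}Q(s',a').$$
We quote one textbook fact [2]: $\|TQ-TQ'\|_\infty\le\gamma\|Q-Q'\|_\infty$ for all $Q,Q'$, and the optimal action-value function satisfies $TQ^\star=Q^\star$. Throughout,
$$\tau:=\frac{1-\gamma}{1+\gamma}.$$

### 2.3 Surrogate Losses for Q learning

Let $w$ be a probability distribution on $\mathcal S\times\mathcal A$ and let $\beta>0$. The squared, soft-Huber and soft-$\ell_\infty$ losses of [5] are
$$
\begin{aligned}
\mathcal L_{\rm MSE}(x)&=\tfrac12\sum_z w(z)\,x(z)^2,\\
\mathcal L_{\rm LC}(x)&=\tfrac1{\beta^2}\sum_z w(z)\log\cosh(\beta x(z)),\\
\mathcal L_{\rm LSC}(x)&=\tfrac1\beta\log\sum_z w(z)\cosh(\beta x(z)).
\end{aligned}
$$
All three are continuous. They are monotone because the square and $\cosh$ are even and increase on $[0,\infty)$, and $\log$ is increasing.

## 3 Main Contribution

Section 3.1 states the theorem, its variants, and the inequality behind them. Section 3.2 shows that the inequality is attained.

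### 3.1 α-conditions for Surrogate Losses

**Definition 3.1** (Inherent Bellman error [7]). For a class $\mathcal Z$ of action-value functions,
$$\varepsilon_\infty:=\sup_{Q\in\mathcal Z}\inf_{Q'\in\mathcal Z}\|Q'-TQ\|_\infty .$$
We take $\varepsilon_\infty$ to be finite, since the bounds below are otherwise trivial.

**Assumption 3.2** (Full coverage). $\underline w:=\min_z w(z)>0$.

Given a surrogate $\mathcal L$ and iterates $(Q_t)_{t\ge0}\subset\mathcal Z$, put $\mathcal L_t^\star:=\inf_{Q\in\mathcal Z}\mathcal L(Q-TQ_t)$. The *α-condition* at step $t$ is
$$\mathcal L(Q_{t+1}-TQ_t)\le\alpha\,\mathcal L(Q_t-TQ_t)+(1-\alpha)\,\mathcal L_t^\star .\tag{1}$$
This is Equation 6 of [5] rearranged, except that we also allow equality and do not require any infimum to be attained.

**Theorem 3.3** (Liu et al. [5]). *Let Assumption 3.2 hold, fix $\mathtt{sur}\in\{\mathrm{MSE},\mathrm{LC},\mathrm{LSC}\}$ and $\alpha\in[0,1)$, and suppose $\mathcal L=\mathcal L_{\mathtt{sur}}$ satisfies (1) at every step. Then the errors $E_t:=\|Q_t-Q^\star\|_\infty$ satisfy*
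$$E_{t+1}\le\rho E_t+c,\qquad \rho:=\gamma+(1+\gamma)\kappa,\tag{2}$$
*with the constants below. In the admissible range the update is contractive, that is, $\rho<1$.*

| $\mathtt{sur}$ | $\kappa$ | $c$ | admissible range |
|---|---|---|---|
| MSE | $\sqrt{\alpha/\underline w}$ | $\sqrt{(1-\alpha)/\underline w}\;\varepsilon_\infty$ | $\alpha<\underline w\tau^2$ |
| LC | $\alpha/\underline w$ | $(1-\alpha)\varepsilon_\infty/\underline w+\beta^{-1}\log2$ | $\alpha<\underline w\tau$ |
| LSC | $\alpha$ | $(1-\alpha)\varepsilon_\infty+\beta^{-1}\log(2/\underline w)$ | $\alpha<\tau$ |

*For $\alpha_{\rm MSE}=\underline w\tau^2/4$, $\alpha_{\rm LC}=\underline w\tau/2$ and $\alpha_{\rm LSC}=\tau/2$, every $t\ge 0$ satisfies*
$$E_t\le\Big(\frac{1+\gamma}2\Big)^tE_0+R_{\mathtt{sur}},$$
*where*
$$
R_{\mathtt{sur}}=\begin{cases}
\dfrac2{1-\gamma}\sqrt{\dfrac1{\underline w}-\dfrac{\tau^2}4}\;\varepsilon_\infty,&\mathtt{sur}=\mathrm{MSE},\\[2.5ex]
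\dfrac2{1-\gamma}\left(\Big(\dfrac1{\underline w}-\dfrac\tau2\Big)\varepsilon_\infty+\dfrac{\log2}\beta\right),&\mathtt{sur}=\mathrm{LC},\\[2.5ex]
\dfrac{1+3\gamma}{1-\gamma^2}\,\varepsilon_\infty+\dfrac{2\log(2/\underline w)}{\beta(1-\gamma)},&\mathtt{sur}=\mathrm{LSC}.
\end{cases}
$$

The next two statements are the variants in [5, Remarks 3.4 and 3.5]. We prove them in Appendix B.

**Remark 3.4** (No smoothing bias). If $\alpha<\underline w\tau^2$, then (2) holds for all three losses with $\kappa=\sqrt{\alpha/\underline w}$ and $c=\varepsilon_\infty/\underline w$. The rate is that of MSE, and the radius $\varepsilon_\infty/(\underline w(1-\rho))$ vanishes with $\varepsilon_\infty$. In [5, Appendix C.4] this rate is derived with the approximation term set aside. We keep that term, which makes the radius explicit.

**Remark 3.5** (Restricted coverage). Let $\mathcal R\subseteq\mathcal S\times\mathcal A$ be nonempty, with $w>0$ on $\mathcal R$. Suppose $\{s'\}\times\mathcal A\subseteq\mathcal R$ whenever $(s,a)\in\mathcal R$ and $P(s'\mid s,a)>0$. Then Theorem 3.3 holds with all sup norms, the sums in the losses, and the minimum defining $\underline w$ taken over $\mathcal R$.

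All three statements come from one inequality. Let $u$ be the largest entry of $|Q_{t+1}-TQ_t|$, attained at $z$, and let $v=(1+\gamma)E_t$. For any continuous monotone loss, (1) implies
$$\boxed{\ \mathcal L(u\,e_z)\le\alpha\,\mathcal L(v\mathbf 1)+(1-\alpha)\,\mathcal L(\varepsilon_\infty\mathbf 1).\ }\tag{3}$$
For our three losses the right side does not involve $w$, so coverage enters only through the cost of a spike. In MSE and LC the weight $w(z)$ multiplies this cost, and therefore appears in the threshold. In LSC it sits inside a logarithm and becomes an additive term, which affects only the radius.

### 3.2 Worst-Case Analysis

Passing to spikes and constants may look wasteful, but all the replacements can be exact at once. The proof of the following is in Appendix C.

**Proposition 3.6.** *Fix one of the three surrogates, $\underline w\in(0,\frac12]$, $\alpha\in[0,1)$, $E>0$ and $0\le\varepsilon\le(1+\gamma)E$. There are a two-state MDP with weights $(\underline w,1-\underline w)$, a class $\mathcal Z$ with $\varepsilon_\infty=\varepsilon$, and $Q_0,Q_1\in\mathcal Z$ such that (1) and (3) are equalities at $t=0$, with $E_0=E$ and $E_1=\gamma E+u$. When $\varepsilon=0$, we have $E_1>E_0$ exactly when*
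$$\alpha>A(E):=\frac{\mathcal L\big((1-\gamma)E\,e_1\big)}{\mathcal L\big((1+\gamma)E\,\mathbf 1\big)}.$$
*As $E\to\infty$, $A(E)$ tends to $\underline w\tau^2$, $\underline w\tau$ and $\tau$ for MSE, LC and LSC respectively. As $E\to0$, it tends to $\underline w\tau^2$ for all three.*

Above a threshold of Theorem 3.3, arbitrarily large errors can therefore grow in one step. No bound of the form (2) with fixed $\rho<1$ and $c$ is then possible. Above the threshold of Remark 3.4, small errors can grow even when $\varepsilon_\infty=0$, which rules out $c=0$. Both conclusions persist under the strict form of (1), by running the example with a slightly smaller $\alpha$.

## 4 Related Works

The closest work is Liu et al. [5], to whom the theorem, its constants and its two variants are due. We know of no other proof. We keep their outer argument, which consists of two triangle inequalities and a geometric series. Their comparison lemmas also isolate the largest coordinate, inside the formula for each loss. Our change is to make this comparison once, on the vectors in the descent condition. This removes the lemmas and the three parallel derivations, and it keeps the exact form (3) that Remark 3.4 and Proposition 3.6 use.

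Relative accuracy conditions have a longer history. The α-condition comes from D'Orazio et al. [3], who analyze it for squared losses in Euclidean geometry and give an example of divergence with $\alpha<1$. Gargiani et al. [4, Theorem 4] obtain the threshold $\tau$ for local contraction of inexact policy iteration. Their stopping rule is stated directly in the sup norm, so no averaged loss has to be converted.

The remaining ingredients are classical. The perturbed contraction estimate underlies the theory of approximate value iteration [2], and Weissmann et al. [8] combine it with a stochastic-gradient inner loop. Our notion of monotonicity is the one studied for norms by Bauer, Stoer and Witzgall [1]. Placing a vector between a spike and a constant is a standard way to compare such a norm with $\ell_\infty$. We use the fact that this device needs neither homogeneity nor convexity.

## 5 Conclusion and Limitations

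The contraction theorem for fixed-target DQN follows from monotonicity of the loss and a calculation in one variable. The original proof is also elementary, and the gain here is in structure and length. A short evaluation for each loss remains, because the theorem asserts different constants for each. As in [5], the result concerns population losses, needs coverage, and assumes that the inner loop achieves (1). Proposition 3.6 concerns a single step and does not assert divergence above the thresholds.

## A Proof of Theorem 3.3

Fix $t$. Let $u=\|Q_{t+1}-TQ_t\|_\infty$ be attained at $z$, and write $v=(1+\gamma)E_t$ and $\varepsilon=\varepsilon_\infty$. Since $\|TQ_t-Q^\star\|_\infty\le\gamma E_t$, the triangle inequality gives
$$E_{t+1}\le\gamma E_t+u,\qquad |Q_t-TQ_t|\le v\mathbf 1.\tag{4}$$

**Step 1: Pass to a spike and two constants.** For each $h>\varepsilon$, some $Q\in\mathcal Z$ has $|Q-TQ_t|\le h\mathbf 1$. Monotonicity and continuity give $\mathcal L_t^\star\le\mathcal L(\varepsilon\mathbf 1)$. Also $ue_z\le|Q_{t+1}-TQ_t|$. Applying monotonicity to both sides of (1) now yields (3):
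$$\mathcal L(ue_z)\le\alpha\,\mathcal L(v\mathbf 1)+(1-\alpha)\,\mathcal L(\varepsilon\mathbf 1).$$

**Step 2: Solve for $u$.** Write $g(h)=\log\cosh(\beta h)$. We substitute the definitions into (3), keep only the summand at $z$ on the left, and use $w(z)\ge\underline w$:
$$
\begin{aligned}
\text{MSE:}&&\underline w\,u^2&\le\alpha v^2+(1-\alpha)\varepsilon^2,\\
\text{LC:}&&\underline w\,g(u)&\le\alpha g(v)+(1-\alpha)g(\varepsilon),\\
\text{LSC:}&&\log\underline w+g(u)&\le\alpha g(v)+(1-\alpha)g(\varepsilon).
\end{aligned}\tag{5}
$$
In the first line, take square roots and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. In the other two, use $\beta h-\log2\le g(h)\le\beta h$ for $h\ge0$, which is the logarithm of $\frac12e^{\beta h}\le\cosh(\beta h)\le e^{\beta h}$. The three lines give, respectively,
$$
u\le\frac{\sqrt\alpha\,v+\sqrt{1-\alpha}\,\varepsilon}{\sqrt{\underline w}},\qquad
u\le\frac{\alpha v+(1-\alpha)\varepsilon}{\underline w}+\frac{\log2}\beta,\qquad
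u\le\alpha v+(1-\alpha)\varepsilon+\frac{\log(2/\underline w)}\beta .
$$
Each says $u\le\kappa v+c$ with the tabulated constants.

**Step 3: Iterate.** By (4), $E_{t+1}\le\gamma E_t+\kappa(1+\gamma)E_t+c$, which is (2). We have $\rho<1$ exactly when $\kappa<\tau$, and this is the tabulated range. In that range, summing a geometric series gives
$$E_t\le\rho^tE_0+\frac c{1-\rho}.$$
Each of the three particular choices of $\alpha$ makes $\kappa=\tau/2$, so $\rho=(1+\gamma)/2$ and the radius is $2c/(1-\gamma)$. Inserting the tabulated $c$ gives $R_{\mathtt{sur}}$, where for LSC we use $1-\tau/2=(1+3\gamma)/(2+2\gamma)$. ∎

## B Proofs of Remarks 3.4 and 3.5

**Remark 3.4.** For MSE the claim follows from $\sqrt{(1-\alpha)/\underline w}\le1/\underline w$. For LSC, concavity of the logarithm gives
$$\beta\mathcal L_{\rm LSC}(ue_z)=\log\big(1-w(z)+w(z)\cosh(\beta u)\big)\ge w(z)\,g(u).$$
Hence (3) implies the LC line of (5) for both LC and LSC.

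Put $\kappa=\sqrt{\alpha/\underline w}<1$. On $[0,\infty)$ the derivative $g'(h)=\beta\tanh(\beta h)$ is concave and vanishes at $0$, so $g'(\kappa h)\ge\kappa g'(h)$. Integrating gives $g(\kappa v)\ge\kappa^2g(v)$. Since $g$ is convex with $g(0)=0$, it is superadditive on $[0,\infty)$ and satisfies $g(\varepsilon)/\underline w\le g(\varepsilon/\underline w)$. Therefore
$$g(u)\le\kappa^2g(v)+g(\varepsilon)/\underline w\le g(\kappa v)+g(\varepsilon/\underline w)\le g(\kappa v+\varepsilon/\underline w).$$
As $g$ is strictly increasing on $[0,\infty)$, we get $u\le\kappa v+\varepsilon/\underline w$, and Step 3 applies. ∎

**Remark 3.5.** By the closure hypothesis, $(TQ)|_{\mathcal R}$ depends only on $Q|_{\mathcal R}$. Thus $T$ acts on $\mathbb R^{\mathcal R}$ and fixes $Q^\star|_{\mathcal R}$. Extending vectors by zero shows that it is still a $\gamma$-contraction. The restricted losses are continuous and monotone. Their weights sum to at most one, which can only lower the loss of a constant vector, so (5) still follows from (3). The rest of Appendix A is unchanged. ∎

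## C Proof of Proposition 3.6

Take two states that swap deterministically, one action, and zero rewards. Then $T(q_1,q_2)=\gamma(q_2,q_1)$ and $Q^\star=0$. Let $Q_0=(-E,E)$ and $v=(1+\gamma)E$, so that $TQ_0=(\gamma E,-\gamma E)$ and $|Q_0-TQ_0|=v\mathbf 1$.

On $h\ge0$, both $\mathcal L(he_1)$ and $\mathcal L(h\mathbf 1)$ increase strictly and continuously from $0$ to $\infty$. So a unique $u\ge0$ solves
$$\mathcal L(ue_1)=\alpha\mathcal L(v\mathbf 1)+(1-\alpha)\mathcal L(\varepsilon\mathbf 1).$$
Set
$$Q_1=TQ_0+ue_1,\qquad \mathcal Z=\{Q\in\mathbb R^2:\ \mathcal L(Q-TQ_0)\ge\mathcal L(\varepsilon\mathbf 1)\}.$$
Since $v\ge\varepsilon$, the class contains $Q_0$ and $Q_1$. It also contains $TQ_0+\varepsilon\mathbf 1$, so $\mathcal L_0^\star=\mathcal L(\varepsilon\mathbf 1)$.

Every point of $\mathbb R^2$ is within sup-distance $\varepsilon$ of $\mathcal Z$: move each coordinate by $\varepsilon$ away from the corresponding coordinate of $TQ_0$. On the other hand, $\|Q-TQ_0\|_\infty=h<\varepsilon$ implies $\mathcal L(Q-TQ_0)\le\mathcal L(h\mathbf 1)<\mathcal L(\varepsilon\mathbf 1)$, so $Q\notin\mathcal Z$. Hence $\varepsilon_\infty=\varepsilon$. It follows that (1) and (3) are equalities, and $Q_1=(\gamma E+u,-\gamma E)$ gives $E_1=\gamma E+u$.

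If $\varepsilon=0$, then $E_1>E_0$ means $u>(1-\gamma)E$, which is equivalent to $\alpha>A(E)$. For MSE, $A(E)=\underline w\tau^2$ identically. For LC and LSC respectively,
$$A(E)=\frac{\underline w\,g((1-\gamma)E)}{g((1+\gamma)E)},\qquad A(E)=\frac{\log\big(1-\underline w+\underline w\cosh(\beta(1-\gamma)E)\big)}{g((1+\gamma)E)}.$$
As $h\to\infty$, both $g(h)$ and $\log(1-\underline w+\underline w\cosh(\beta h))$ equal $\beta h+O(1)$. As $h\to0$, they are asymptotic to $\beta^2h^2/2$ and $\underline w\beta^2h^2/2$ respectively. The stated limits follow. ∎
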